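# On Convexity and the Preservation of Supported Points in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neussel and Stein proved that, for at least two objectives, a component-wise strictly increasing $C^1$-diffeomorphism between open boxes preserves supported points if and only if its components are convex. We give a short elementary proof of this theorem, which needs no differentiability. Sufficiency follows by rescaling the weight vector, and necessity from two inequalities for ratios of consecutive increments. We also give a direct proof that large powers of positive objectives make a strictly efficient point supported. For this we assume $C^2$ data, a compact feasible set, and a second order sufficient condition with positive objective multipliers.

**Key words:** multiobjective optimization, supported point, image space transformation, midpoint convexity, power transformation

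## 1 Introduction

We consider multiobjective problems

$$
(MOP)\qquad \min\ f(x)\quad\text{s.t.}\quad x\in X
$$

with $\emptyset\ne X\subseteq\mathbb R^n$, $f:X\to\mathbb R^m$ and $m\geqq2$. A feasible point is supported if it minimizes a nontrivial nonnegative linear combination of the objectives. Nonconvex problems may have efficient points which are not supported, and weighted sums cannot find these (cf. [5]). One may therefore replace $f$ by $\Phi\circ f$ for some transformation $\Phi$ of the image space. Such a transformation should keep the efficient set unchanged, and every supported point should remain supported.

In [11], Neussel and Stein show that the $C^1$-diffeomorphisms between open boxes which meet the first requirement are, up to a permutation, the component-wise maps with strictly increasing components. The main theorem of their subsequent paper [12, Theorem 3.4] states that such a diffeomorphism meets the second requirement exactly when its components are convex.

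For sufficiency, [12] passes to convex hulls and applies the scalarization theorem for convexlike problems. For necessity, it constructs a parametric union of three boxes and fixes the parameter by a Taylor expansion. It then computes an orthogonal projection to obtain a dominating convex combination, and concludes with a characterization of supportedness under external stability. We are not aware of another proof.

The purpose of the present paper is a simpler proof. It relies only on two textbook facts about convex functions of one variable, and it shows that the differentiability assumption can be dropped. We keep one idea from [12], which is to test midpoint convexity on three points whose first two coordinates are equally spaced along a line. Instead of constructing an unsupported point, we multiply the two inequalities that a supporting weight must satisfy, so that the weight cancels. A bisection then takes the place of the derivative.

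The resulting inequality couples the convexity of two components. In this respect it resembles the inequality between convexity indices that Debreu and Koopmans [4] found for separable quasiconvex functions (see also [2]). The ratio of increments we work with is familiar from the quasisymmetry condition of Beurling and Ahlfors [1]. No result from these three papers is used.

A second result, [12, Theorem 4.8], concerns the $p$-th power transformation studied by Li [10]. It is derived for bounded polyhedral feasible sets from a strong duality theorem. We prove it directly, for compact feasible sets described by $C^2$ constraints. The argument combines the power Lagrangian of [9] with the compactness argument known from Debreu's lemma [3] and from augmented Lagrangians [7]. The abstract of the preprint [14] announces related attainability results under weakened assumptions. We have not compared those assumptions with ours, and claim no priority for this extension.

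Section 2 fixes the terminology. Section 3 contains the proof of the main theorem and then combines it with the preservation of efficiency. Section 4, which is independent of Section 3, treats the power transformation, and Section 5 closes the paper.

## 2 Preliminaries

### 2.1 Nondominated and Supported Points

Our notation follows [12]. Let $[m]=\{1,\dots,m\}$. For vectors, $y\leqq y'$ and $y<y'$ are meant component-wise. We write $y\le y'$, and say that $y$ *dominates* $y'$, if $y\leqq y'$ and $y\ne y'$. The sets $\mathbb R^m_\geqq$, $\mathbb R^m_\ge$ and $\mathbb R^m_>$ are defined accordingly. In particular, $\mathbb R^m_\ge$ does not contain the origin.

**Definition 2.1.** Let $\bar y\in Y\subseteq\mathbb R^m$.

(a) The point $\bar y$ is *nondominated* if no point of $Y$ dominates it. These points form the set $Y_{nd}$.

(b) A weight $w\in\mathbb R^m_\ge$ *supports* $Y$ at $\bar y$ if $w^\top(y-\bar y)\geqq0$ for all $y\in Y$. If such a weight exists, $\bar y$ is a *supported point* of $Y$.

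A point $\bar x\in X$ is *efficient* if $f(\bar x)\in f(X)_{nd}$. It is *strictly efficient* if $x\in X$ and $f(x)\leqq f(\bar x)$ imply $x=\bar x$.

### 2.2 Transformations

A *box* is a product $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_m$ of nonempty, possibly unbounded intervals.

**Definition 2.2** ([11, 12]). Let $\Phi:\mathcal Y\to\mathcal Z$ be a bijection between boxes in $\mathbb R^m$.

(a) $\Phi$ is a *component-wise monotone transformation* (CMT) if $\Phi(y)=P(\varphi_1(y_1),\dots,\varphi_m(y_m))^\top$ for a permutation matrix $P$ and strictly increasing functions $\varphi_i$.

(b) A CMT is a *supportedness respecting transformation* (SRT) if, for every $Y\subseteq\mathcal Y$, it maps the supported points of $Y$ to supported points of $\Phi(Y)$.

Reordering coordinates affects neither dominance nor supportedness, so we take $P=I$. Each $\varphi_i$ is then a monotone map of the interval $\mathcal Y_i$ onto the interval $\mathcal Z_i$, and hence continuous.

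### 2.3 Convex Functions of One Variable

We use the following standard facts (cf. [13, Chapter 1]).

**(F1)** A convex function $\varphi$ on an interval $I$ has a subgradient at each interior point $\bar t$, that is, a number $s$ with $\varphi(t)-\varphi(\bar t)\geqq s(t-\bar t)$ for all $t\in I$. If $\varphi$ is strictly increasing, inserting some $t<\bar t$ shows $s>0$.

**(F2)** A continuous function $\varphi$ on an interval $I$ is convex if it is midpoint convex, that is, if $\varphi(t+\tau)-\varphi(t)\geqq\varphi(t)-\varphi(t-\tau)$ whenever $\tau>0$ and $t\pm\tau\in I$.

## 3 Preservation of Supported Points

The following theorem contains [12, Theorem 3.4], where $\Phi$ is in addition a $C^1$-diffeomorphism. For the necessity part, we assign to each $\varphi_i$ a number $\rho_i$ such that $\rho_i\geqq1$ expresses midpoint convexity. Three-point sets yield $\rho_1\rho_2\geqq1$, whereas monotonicity alone yields $\rho_2\leqq1$.

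**Theorem 3.1.** *Let $m\geqq2$, let $\mathcal Y,\mathcal Z\subseteq\mathbb R^m$ be open boxes, and let $\Phi:\mathcal Y\to\mathcal Z$ be a CMT. Then $\Phi$ is an SRT if and only if $\varphi_1,\dots,\varphi_m$ are convex.*

*Proof.* "$\Leftarrow$": Let $w$ support $Y\subseteq\mathcal Y$ at $\bar y$. By (F1), each $\varphi_i$ has a subgradient $s_i>0$ at $\bar y_i$. For all $y\in Y$ we obtain

$$
\sum_{i=1}^m\frac{w_i}{s_i}\bigl(\varphi_i(y_i)-\varphi_i(\bar y_i)\bigr)\ \geqq\ \sum_{i=1}^m w_i(y_i-\bar y_i)\ \geqq\ 0 .
$$

Hence the weight $(w_1/s_1,\dots,w_m/s_m)$ supports $\Phi(Y)$ at $\Phi(\bar y)$.

"$\Rightarrow$": For $\tau>0$ and $t\pm\tau\in\mathcal Y_i$ put

$$
r_i(t,\tau):=\frac{\varphi_i(t+\tau)-\varphi_i(t)}{\varphi_i(t)-\varphi_i(t-\tau)}>0,
\qquad\text{and let}\qquad \rho_i:=\inf_{t,\tau}r_i(t,\tau)\in[0,\infty).
$$

By (F2) and the symmetry of the indices it suffices to show $\rho_1\geqq1$.

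*Step 1: $\rho_1\rho_2\geqq1$.* Let $a\pm\sigma\in\mathcal Y_1$ and $b\pm\tau\in\mathcal Y_2$ with $\sigma,\tau>0$. Choose vectors $c<\bar c$ in $\mathcal Y_3\times\dots\times\mathcal Y_m$, which are omitted if $m=2$. Let $Y$ consist of the three points

$$
\bar y=(a,b,\bar c),\qquad (a+\sigma,\,b-\tau,\,c),\qquad (a-\sigma,\,b+\tau,\,c).
$$

Since $\tau y_1+\sigma y_2$ is constant on $Y$, the point $\bar y$ is supported. Thus some $v\in\mathbb R^m_\ge$ supports $\Phi(Y)$ at $\Phi(\bar y)$. With $\delta:=\sum_{i=3}^m v_i(\varphi_i(\bar c_i)-\varphi_i(c_i))\geqq0$, this means

$$
\begin{aligned}
v_1\bigl(\varphi_1(a+\sigma)-\varphi_1(a)\bigr)&\ \geqq\ v_2\bigl(\varphi_2(b)-\varphi_2(b-\tau)\bigr)+\delta,\\
v_2\bigl(\varphi_2(b+\tau)-\varphi_2(b)\bigr)&\ \geqq\ v_1\bigl(\varphi_1(a)-\varphi_1(a-\sigma)\bigr)+\delta.
\end{aligned}
$$

If $v_1$ or $v_2$ vanished, these inequalities would give $v_1=v_2=\delta=0$, and hence $v=0$. So $v_1v_2>0$. Dropping $\delta$, multiplying the inequalities and cancelling $v_1v_2$ yields $r_1(a,\sigma)\,r_2(b,\tau)\geqq1$. Taking the infima over $(a,\sigma)$ and $(b,\tau)$ proves the claim.

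*Step 2: $\rho_2\leqq1$.* Split any interval $[b-\tau,b+\tau]\subseteq\mathcal Y_2$ with $\tau>0$ into four equal parts. Let $A,B,C,D>0$ be the increments of $\varphi_2$ over these parts, from left to right. By the definition of $\rho_2$, each of $B,C,D$ is at least $\rho_2$ times its predecessor, so

$$
r_2(b,\tau)=\frac{C+D}{A+B}\ \geqq\ \frac{\rho_2^2A+\rho_2^2B}{A+B}=\rho_2^2 .
$$

Taking the infimum gives $\rho_2\geqq\rho_2^2$, and therefore $\rho_2\leqq1$.

Together, the two steps give $\rho_1\geqq\rho_1\rho_2\geqq1$. $\square$

In the setting of [12], Step 2 reduces to one line: a $C^1$-diffeomorphism has $\varphi_2'(b)>0$, so $r_2(b,\tau)\to1$ as $\tau\searrow0$. The condition $m\geqq2$, which is implicit in [12], is needed because for $m=1$ every CMT is an SRT.

This completes the proof of the main theorem. In the rest of this section we remove differentiability from the joint characterization of efficiency and supportedness as well. We say that a bijection $\Phi:\mathcal Y\to\mathcal Z$ *preserves efficiency* if $\Phi(Y_{nd})=\Phi(Y)_{nd}$ for all $Y\subseteq\mathcal Y$.

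For $C^1$-diffeomorphisms the next lemma is shown in [11]. As a statement about order isomorphisms between products of chains it is classical (cf. [6]). For completeness we include a proof, which adapts the standard argument for isomorphisms of Hamming graphs (cf. [8]).

**Lemma 3.2.** *A bijection $\Phi:\mathcal Y\to\mathcal Z$ between open boxes in $\mathbb R^m$ preserves efficiency if and only if it is a CMT.*

*Proof.* "$\Leftarrow$": A CMT satisfies

$$
y\le y'\iff\Phi(y)\le\Phi(y')\qquad\text{for all }y,y'\in\mathcal Y, \tag{3.1}
$$

and therefore preserves efficiency.

"$\Rightarrow$": Since $y\le y'$ is equivalent to $y'\notin\{y,y'\}_{nd}$, the map $\Phi$ satisfies (3.1). Call two points of a box *adjacent* if they differ in exactly one coordinate. This holds if and only if one dominates the other and all points between them are pairwise comparable with respect to $\leqq$. Hence $\Phi$ and $\Phi^{-1}$ preserve adjacency. They thus also preserve the Hamming distance, that is, the number of coordinates in which two points differ, because this is the length of a shortest path of adjacent points joining them.

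Fix $a\in\mathcal Y$. The maximal sets of pairwise adjacent points containing $a$ are the $m$ lines

$$
\ell_i=\{y\in\mathcal Y\mid y_j=a_j\text{ for all }j\ne i\},\qquad i\in[m].
$$

So $\Phi$ maps them onto the corresponding lines $\ell_1',\dots,\ell_m'$ through $\Phi(a)$. After permuting the coordinates of $\mathcal Z$ we have $\Phi(\ell_i)=\ell_i'$. By (3.1), the restriction of $\Phi$ to $\ell_i$ acts on the $i$-th coordinate by a strictly increasing function $\varphi_i$.

Now let $y\in\mathcal Y$. The unique point of $\ell_i$ closest to $y$ in Hamming distance has $i$-th coordinate $y_i$. Its image is the unique point of $\ell_i'$ closest to $\Phi(y)$, which has $i$-th coordinate $\Phi_i(y)$. Hence $\Phi_i(y)=\varphi_i(y_i)$. $\square$

Theorem 3.1 and Lemma 3.2 immediately give the following result.

**Corollary 3.3.** *Let $m\geqq2$ and let $\Phi:\mathcal Y\to\mathcal Z$ be any bijection between open boxes in $\mathbb R^m$. The following are equivalent.*

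*(a) $\Phi$ preserves efficiency and maps the supported points of every $Y\subseteq\mathcal Y$ to supported points of $\Phi(Y)$.*

*(b) Up to a permutation of the coordinates, $\Phi$ acts component-wise by strictly increasing convex functions.*

## 4 New Supported Points via Powers

We now consider the transformation $\Phi^p(y)=(y_1^p,\dots,y_m^p)$ on $\mathbb R^m_>$ for $p\geqq1$. Let

$$
X=\{x\in\mathbb R^n\mid g(x)\leqq0,\ h(x)=0\}
$$

with $C^2$-functions $g:\mathbb R^n\to\mathbb R^q$ and $h:\mathbb R^n\to\mathbb R^r$, and let $f$ be $C^2$ on a neighborhood of $X$. For $\bar x\in X$, the critical cone $K(\bar x)$ consists of all $d\in\mathbb R^n$ with

$$
Df(\bar x)d\leqq0,\qquad Dh(\bar x)d=0,\qquad \nabla g_j(\bar x)^\top d\leqq0\ \text{ whenever } g_j(\bar x)=0 .
$$

**Assumption 4.1.** There are $\kappa\in\mathbb R^m_>$, $\lambda\in\mathbb R^q_\geqq$ and $\mu\in\mathbb R^r$ such that, with $L:=\kappa^\top f+\lambda^\top g+\mu^\top h$,

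(a) $\nabla L(\bar x)=0$ and $\lambda^\top g(\bar x)=0$,

(b) $d^\top D^2L(\bar x)d>0$ for all $d\in K(\bar x)\setminus\{0\}$.

This is the second order condition imposed in [12, Theorem 4.8], where $X$ is a bounded polyhedron and proper efficiency provides the multipliers. That result is therefore a special case of the following one.

**Theorem 4.2.** *In the above setting, let $X$ be compact, let $f(X)\subseteq\mathbb R^m_>$, and let $\bar x$ be a strictly efficient point satisfying Assumption 4.1. Then, for all sufficiently large $p$, the point $\bar x$ is the unique minimizer on $X$ of*

$$
W_p(x):=\sum_{i=1}^m\kappa_i\,f_i(\bar x)^{1-p}\,f_i(x)^p .
$$

*In particular, $\Phi^p(f(\bar x))$ is a supported point of $\Phi^p(f(X))$ for these $p$.*

*Proof.* For $p\geqq1$ and $u>0$ let $\psi_p(u):=(u^p-1)/p=\int_1^u t^{p-1}\,dt$. This expression is nondecreasing in $p$ and at least $-1$. For $u>1$ it tends to $\infty$ as $p\to\infty$. Put $\bar y:=f(\bar x)$ and

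$$
L_p(x):=\sum_{i=1}^m\kappa_i\,\bar y_i\,\psi_p\bigl(f_i(x)/\bar y_i\bigr)+\lambda^\top g(x)+\mu^\top h(x).
$$

On $X$ we have $p\,L_p(x)\leqq W_p(x)-W_p(\bar x)$. Since $L_p$ is nondecreasing in $p$, it suffices to find one $p$ with $L_p>0$ on $X\setminus\{\bar x\}$.

Suppose there is none. Then for each $k\in\mathbb N$ some $x^k\in X\setminus\{\bar x\}$ satisfies $L_k(x^k)\leqq0$, and hence

$$
L_p(x^k)\leqq0\qquad\text{for all }1\leqq p\leqq k. \tag{4.1}
$$

Along a subsequence, $x^k\to x^*\in X$ and $(x^k-\bar x)/\|x^k-\bar x\|\to d\ne0$. By (4.1), $L_p(x^*)\leqq0$ for every $p$. Letting $p\to\infty$ shows $f(x^*)\leqq\bar y$, so $x^*=\bar x$ by strict efficiency. As the points $x^k$ are feasible, it follows that $Dh(\bar x)d=0$, and $\nabla g_j(\bar x)^\top d\leqq0$ whenever $g_j(\bar x)=0$.

Assumption 4.1(a) gives $L_p(\bar x)=0$ and $\nabla L_p(\bar x)=0$. For each fixed $p\geqq1$, Taylor's theorem and (4.1) therefore yield

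$$
0\ \geqq\ d^\top D^2L_p(\bar x)d=d^\top D^2L(\bar x)d+(p-1)\sum_{i=1}^m\frac{\kappa_i}{\bar y_i}\bigl(\nabla f_i(\bar x)^\top d\bigr)^2 .
$$

Letting $p\to\infty$ shows $Df(\bar x)d=0$, so that $d\in K(\bar x)\setminus\{0\}$. The case $p=1$ now contradicts Assumption 4.1(b). $\square$

## 5 Conclusion

For at least two objectives and open boxes, the characterization of Neussel and Stein holds without differentiability and has a short elementary proof. The proof gives some further information. If the components are convex, a supporting weight for the transformed set is obtained by dividing the original weights by subgradients. If some component is not convex, supportedness is already lost on a set of three points, whatever the number of objectives.

The exponent in Theorem 4.2 depends on the point $\bar x$, and the proof gives no bound for it. The questions raised in [12] about uniform and computable exponents are not addressed here.
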